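# Convergence Rates of Infeasible-Interior-Point Methods over Symmetric Cones without Strong Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an infeasible-interior-point method for conic programs over symmetric cones that converges linearly to the primal optimal value whenever this value is finite. Strict feasibility, attainment, dual feasibility and a zero duality gap are not assumed, and no facial reduction is performed. The method reduces the primal infeasibility $N$ times as fast as the dual infeasibility, where $N\ge 2^d$ and $d$ is the singularity degree.

We then show that the two infeasibilities have to be treated differently. Consider any feasible primal-dual pair with a positive duality gap and singularity degree one on both sides. No method that takes a common primal and dual step along the Newton direction, with bounded centering parameters, converges linearly on it. Rangarajan's algorithm, with a common step, centering parameter $\sigma$ and the NT, xs or sx direction, needs between $\Omega(\epsilon^{-(1-\sigma)})$ and $\mathcal O(\epsilon^{-1})$ iterations. With slightly different primal and dual step lengths and suitable centering, the NT direction converges linearly. All results assume exact arithmetic, a surjective constraint operator and a starting point of the customary form.

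## 1 Introduction

Infeasible-interior-point methods (infeasible-IPMs) reduce the primal infeasibility, the dual infeasibility and the complementarity together. Zhang [19] and Potra and Sheng [12] proved polynomial bounds for semidefinite programs. Rangarajan [13] treated symmetric cones of rank $r$, using the wide neighborhood and the commutative directions of Schmieta and Alizadeh [14], and obtained $\mathcal O(r^2\ln(1/\epsilon))$ iterations for the Nesterov-Todd (NT) direction. Later work lowered the power of $r$ (see, for example, [6, 7]). All these bounds require a complementary pair of optimal solutions.

Outside linear programming such a pair may fail to exist even when both problems are feasible. The known remedies change the problem, through facial reduction [3], embeddings of an extended dual [4], or a succession of exactly solved auxiliary problems [9, 11].

Much less is known about what an infeasible-IPM itself does. The closest work is that of Tsuchiya, Lourenço, Muramatsu and Okuno [17]. For semidefinite programs, they show that the perturbed objective values of the methods in [12, 19] converge to a number between the dual and the primal optimal value. When both singularity degrees are one, the limiting value sweeps the whole gap as the ratio of the two perturbations varies [18]. Sremac, Woerdeman and Wolkowicz [15] relate singularity degree to slow convergence along central paths, measured in the path parameter. We know of no iteration bounds, upper or lower, for these methods in the presence of a duality gap.

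Our starting point is Step 4 of the algorithm in [13], which permits different primal and dual step lengths. This freedom does not improve the bound proved there. We show that without strong duality it decides whether linear convergence is possible. We assume throughout a surjective constraint operator and a starting point satisfying (3.1), and prove the following.

1. A method that gives the two infeasibilities weights in the ratio $N\ge2^d$ converges linearly to the primal optimal value whenever this value is finite. Otherwise a computable quantity tends to infinity (Theorem 3.5). Here $d$ is the primal singularity degree, and the scalings must have bounded condition number.
2. Suppose both problems are asymptotically feasible. Then the smallest $\epsilon$-solution has norm of order $\epsilon^{-a}$ for a rational $a\ge 0$. Newton methods with a common step and bounded centering parameters can converge linearly if and only if $a<1$. If $a>0$ and the complementarity is kept below a multiple of the infeasibility, the best possible infeasibility after $k$ steps is exactly of order $k^{-2/a}$ (Theorem 4.5).
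3. Feasible pairs with a positive gap and singularity degree one on both sides have $a=1$. On each of them the algorithm of [13], with a common step and scalings of bounded condition number, needs a power of $1/\epsilon$ iterations (Theorem 4.6). The NT direction with step lengths $\alpha+\alpha^2$ and $\alpha$, for small $\alpha$ and suitable centering, needs $\mathcal O(\ln(1/\epsilon))$ (Theorem 4.7).

The one-step estimates are adapted from [13, 14], and we use the error bounds of Sturm [16] and Lourenço [8]. That unbalanced perturbations recover the primal value is already suggested by [16, 17, 18]. The contribution of item 1 is a single run that achieves this with uniformly long steps and without knowing the error-bound constants. Varying the infeasibility and the complementarity independently goes back at least to Mizuno, Todd and Ye [10]. Our lower bounds constrain polygonal trajectories, as do those of [1], but they hold for each fixed instance and come from a monotonicity identity.

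Section 2 collects the tools. Section 3 presents and analyses the algorithm, and Section 4 compares equal and unequal step lengths. The final section states what remains open.

## 2 Euclidean Jordan Algebras and Error Bounds

We use the notation of [13]; see [5] for the underlying theory. Let $(\mathcal J,\bullet)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $\mathcal K$. The operators $L(x)$ and $Q_x$ are multiplication by $x$ and the quadratic representation. The inner product is $\langle x,y\rangle=\mathrm{Trace}(x\bullet y)$, its norm is $\|\cdot\|$, and $x\preceq y$ means $y-x\in\mathcal K$. We have $\|x\bullet y\|\le\|x\|\|y\|$ and $\lambda_{\min}(x+y)\ge\lambda_{\min}(x)-\|y\|$. Also,

$$\|x\|\le \mathrm{Trace}(x)\le\langle v,x\rangle/\lambda_{\min}(v)\qquad(x\in\mathcal K,\ v\in\operatorname{int}\mathcal K).\tag{2.1}$$

For a pair $(x,s)$ put $\nu:=\langle s,x\rangle$ and $\mu:=\nu/r$. For a fixed $\gamma\in(0,1)$, the wide neighborhood is

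$$\mathcal N:=\{(x,s)\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K:\ \lambda_{\min}(Q_{x^{1/2}}s)\ge(1-\gamma)\mu\}.$$

A scaling $p\in\operatorname{int}\mathcal K$ gives $\tilde x=Q_px$ and $\tilde s=Q_{p^{-1}}s$. It belongs to the commutative class $\mathcal C(x,s)$ if $L(\tilde x)$ and $L(\tilde s)$ commute. Then $G:=L(\tilde s)^{-1}L(\tilde x)$ is self-adjoint and positive definite, and $\kappa$ denotes an upper bound on its condition number.

**Lemma 2.1** ([13, Proposition 2.11 and Lemmas 3.5, 3.8, 3.9, 5.1]; see also [14]) *Let $x,s\in\operatorname{int}\mathcal K$. In parts 2–4, let $(x,s)\in\mathcal N$ and $p\in\mathcal C(x,s)$.*

1. *The spectrum of $Q_{x^{1/2}}s$ is invariant under scaling, and $\lambda_{\min}(s\bullet x)\le\lambda_{\min}(Q_{x^{1/2}}s)$, with equality if $x$ and $s$ operator commute.*
2. *The operators $Q_{\tilde x}-(1-\gamma)\mu G$ and $Q_{\tilde s}-(1-\gamma)\mu G^{-1}$ are positive semidefinite.*
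3. *$\|w\|\|w'\|\le\frac12\sqrt\kappa\,(\|G^{-1/2}w\|^2+\|G^{1/2}w'\|^2)$ for all $w,w'\in\mathcal J$.*
4. *The NT scaling has $\tilde x=\tilde s$ and $\kappa=1$. For the xs and sx scalings one can take $\kappa=r/(1-\gamma)$.*

Next, let $\mathcal M$ be a symmetric cone and $\mathcal L$ a subspace. A facial reduction step replaces a face $F$ by $F\cap w^\perp$ for some $w\in F^*\cap\mathcal L^\perp$. The *singularity degree* of $\mathcal L$ is the least number of steps leading from $\mathcal M$ to a face whose relative interior meets $\mathcal L$. We call $q\ge1$ an *exponent* for $\mathcal L$ if, for some constant $H$,

$$\operatorname{dist}(z,\mathcal L\cap\mathcal M)\le H\operatorname{dist}(z,\mathcal L)^{1/q}\,\|z\|^{1-1/q}\qquad\text{for all }z\in\mathcal M.\tag{2.2}$$

Any number larger than an exponent is again an exponent. The next result is usually stated on bounded sets, and (2.2) follows by homogeneity.

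**Theorem 2.2** (Lourenço [8]; Sturm [16] for semidefinite cones) *If $\mathcal L$ has singularity degree $d$, then $2^d$ is an exponent for $\mathcal L$. So is $2^{\operatorname{rank}\mathcal M-1}$.*

We also need a consequence of the Puiseux expansion (see [2]).

**Lemma 2.3** *If $f:(0,1]\to\mathbb R$ is semialgebraic and unbounded near $0$, then there are a rational $a>0$ and $f_0\neq0$ with $f(\phi)\sim f_0\phi^{-a}$ and $f'(\phi)\sim-af_0\phi^{-a-1}$ as $\phi\downarrow0$.*

The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Unless stated otherwise, $C$ depends only on the problem, the starting point and the fixed parameters. It never depends on the current point, the step length or the weight ratio $N$ introduced below. A sequence *converges linearly* if its error is bounded by a decreasing geometric sequence.

## 3 Algorithm and Analysis

### 3.1 Problem background

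Let $A:\mathcal J\to Y$ be a surjective linear map, and consider

$$(P)\quad V_P:=\inf\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad (D)\quad V_D:=\sup\{\langle b,y\rangle: A^*y+s=c,\ s\in\mathcal K\}.$$

Let $\mathcal F$ be the feasible set of $(P)$. The singularity degrees of $(P)$ and $(D)$ are those of

$$\mathcal L_P:=\{(x,\tau):Ax=\tau b\}\quad\text{and}\quad\mathcal L_D:=\{(\tau c-A^*y,\tau):\tau\in\mathbb R,\ y\in Y\}$$

with respect to $\mathcal K\times\mathbb R_+$. For feasible problems these are the usual singularity degrees. We fix an exponent $q$ for $\mathcal L_P$. By Theorem 2.2 we may take $q=2^d$, where $d$ is the singularity degree of $(P)$, or $q=2^r$.

The starting point $(x_0,s_0,y_0)$ has $(x_0,s_0)\in\mathcal N$ and satisfies

$$Ax_0-b=Au,\qquad A^*y_0+s_0-c=v\qquad\text{for given }u,v\in\operatorname{int}\mathcal K.\tag{3.1}$$

This is the condition on the reference point in [13], and it involves only the linear equations. For instance, if $Au_0=b$, take $y_0=0$ and $x_0=s_0=\rho_0e$ with $\rho_0>\max(\|u_0\|,\|c\|)$.

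A *point of level* $(\phi_p,\phi_d)\in[0,1]^2$ is a triple $(x,s,y)\in\mathcal K\times\mathcal K\times Y$ with

$$Ax=b+\phi_pAu,\qquad A^*y+s=c+\phi_dv.$$

For such a point define

$$T:=\phi_p\langle u,s\rangle+\phi_d\langle v,x\rangle .$$

Substituting the two equations into $\langle s,x\rangle$ gives

$$\nu=\langle c,x\rangle-\langle b,y\rangle+T-\phi_p\langle u,c+\phi_dv\rangle.\tag{3.2}$$

We attach weights $\eta_p,\eta_d\in[0,1]$ to the two residuals.

**Weighted Newton Equations**

$$\begin{aligned}A\triangle x&=-\eta_p\phi_pAu,\\ A^*\triangle y+\triangle s&=-\eta_d\phi_dv,\\ \tilde s\bullet\triangle\tilde x+\tilde x\bullet\triangle\tilde s&=\sigma\mu e-\tilde s\bullet\tilde x.\end{aligned}\tag{3.3}$$

Here $\triangle\tilde x=Q_p\triangle x$ and $\triangle\tilde s=Q_{p^{-1}}\triangle s$. The choice $\eta_p=\eta_d=1$ gives the *standard direction* used in [13]. For $p\in\mathcal C(x,s)$ the system has a unique solution, and we put

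$$d_x:=G^{-1/2}\triangle\tilde x,\qquad d_s:=G^{1/2}\triangle\tilde s,\qquad h:=d_x+d_s,\qquad t^2:=\|d_x\|^2+\|d_s\|^2.$$

In the next two lemmas, $(x,s)\in\mathcal N$, $p\in\mathcal C(x,s)$ and $0<\sigma\le2$.

**Lemma 3.1** *The solution of (3.3) has the following properties.*

1. *$t^2=\|h\|^2-2\langle\triangle s,\triangle x\rangle$ and $\|h\|^2\le4\nu/(1-\gamma)$.*
2. *$t\le\|h\|+2\max(\eta_p,\eta_d)\,T/\sqrt{(1-\gamma)\mu}$.*
3. *If $\theta\ge0$ and $\theta t\le\sqrt{(1-\gamma)\mu}$, then $-x\preceq\theta\triangle x\preceq x$ and $-s\preceq\theta\triangle s\preceq s$.*

**Proof :** The identity in part 1 holds because $\langle d_s,d_x\rangle=\langle\triangle s,\triangle x\rangle$. The last Newton equation gives $h=(L(\tilde x)L(\tilde s))^{-1/2}(\sigma\mu e-\tilde s\bullet\tilde x)$. Let $\lambda_i\ge(1-\gamma)\mu$ be the eigenvalues of $\tilde s\bullet\tilde x$. Working in a common Jordan frame, we get

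$$\|h\|^2=\sum_i\frac{(\sigma\mu-\lambda_i)^2}{\lambda_i}\le\Big(1-2\sigma+\frac{\sigma^2}{1-\gamma}\Big)\nu\le\frac{4\nu}{1-\gamma}.$$

For part 2, let $\bar u=\eta_p\phi_pG^{-1/2}Q_pu$ and $\bar v=\eta_d\phi_dG^{1/2}Q_{p^{-1}}v$. The vector $\triangle x+\eta_p\phi_pu$ lies in the kernel of $A$, and $\triangle s+\eta_d\phi_dv$ lies in the range of $A^*$. Hence $d_x+\bar u$ and $d_s+\bar v$ are orthogonal. Their sum is $h+\bar u+\bar v$, so $t\le\|h\|+2\|\bar u\|+2\|\bar v\|$. By Lemma 2.1 and (2.1),

$$\sqrt{(1-\gamma)\mu}\,\|G^{-1/2}Q_pu\|\le\|Q_{\tilde s^{1/2}}Q_pu\|\le\mathrm{Trace}(Q_{\tilde s^{1/2}}Q_pu)=\langle u,s\rangle.$$

The symmetric estimate for $\bar v$ completes part 2.

For part 3, inverting the first operator inequality in Lemma 2.1 gives $\|Q_{\tilde x^{-1/2}}\triangle\tilde x\|\le\|d_x\|/\sqrt{(1-\gamma)\mu}$. Thus $e\pm\theta Q_{\tilde x^{-1/2}}\triangle\tilde x\in\mathcal K$, which means $x\pm\theta\triangle x\in\mathcal K$. The argument for $s$ is the same. □

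The following lemma allows the primal step to be longer than the dual step.

**Lemma 3.2** *Let $0\le\zeta\le1$, $0\le\alpha\le\frac12$ and $0<\varepsilon\le\gamma\sigma/2$, and suppose that*

$$\zeta\|\tilde s\bullet\triangle\tilde x\|+\alpha\sqrt\kappa\,t^2\le\varepsilon\mu.$$

*Then $(x(\alpha),s(\alpha)):=(x+(1+\zeta)\alpha\triangle x,\ s+\alpha\triangle s)$ lies in $\mathcal N$, and $|\mu(\alpha)-(1-\alpha+\sigma\alpha)\mu|\le\varepsilon\alpha\mu$.*

**Proof :** We have $\tilde s(\alpha)\bullet\tilde x(\alpha)=(1-\alpha)\tilde s\bullet\tilde x+\alpha\sigma\mu e+w$, where

$$w=\zeta\alpha\,\tilde s\bullet\triangle\tilde x+(1+\zeta)\alpha^2\triangle\tilde s\bullet\triangle\tilde x .$$

Lemma 2.1 gives $\|w\|\le\varepsilon\alpha\mu$. Taking traces proves the estimate for $\mu(\alpha)$. Since $\sigma-\varepsilon\ge(1-\gamma)(\sigma+\varepsilon)$, we also get

$$\lambda_{\min}(\tilde s(\alpha)\bullet\tilde x(\alpha))\ge(1-\alpha)(1-\gamma)\mu+\alpha(\sigma-\varepsilon)\mu\ge(1-\gamma)\mu(\alpha)\ge(1-\gamma)\mu/2.$$

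The same holds for every smaller step. By part 1 of Lemma 2.1, the quantity $\mathrm{Det}(x(\alpha))\,\mathrm{Det}(s(\alpha))=\mathrm{Det}(Q_{x(\alpha)^{1/2}}s(\alpha))$ is bounded away from zero as long as the pair is interior. So the segment never reaches the boundary, and the same part of Lemma 2.1 shows that it lies in $\mathcal N$. □

### 3.2 Algorithm and Analysis of Convergence

By these lemmas, long steps are available whenever $T$ is at most a multiple of $\nu$. In [13] such a bound is derived from an optimal pair. We test for it, and increase the complementarity when the test fails.

**Algorithm W-IIPM :**

1. Let $N\ge1$ and a starting point satisfying (3.1) be given. Set $k=0$ and $\phi_p^0=\phi_d^0=1$.
2. If $T_k\le4\nu_k$, set $\sigma=\frac12$, $\eta_p=1/\sqrt r$ and $\eta_d=\eta_p/N$ (a *forward* step). Otherwise set $\sigma=2$ and $\eta_p=\eta_d=0$ (a *backward* step).
3. Choose $p\in\mathcal C(x_k,s_k)$ and solve (3.3).
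4. Find the largest $\alpha_k\in(0,\frac12]$ such that, for all $\alpha\in[0,\alpha_k]$, the pair $(x_k,s_k)+\alpha(\triangle x,\triangle s)$ lies in $\mathcal N$ and $|\mu(\alpha)-(1-\alpha+\sigma\alpha)\mu_k|\le\alpha\mu_k/4$.
5. Take the step $\alpha_k$ in all variables. Set $\phi_p^{k+1}=(1-\alpha_k\eta_p)\phi_p^k$ and $\phi_d^{k+1}=(1-\alpha_k\eta_d)\phi_d^k$. Increase $k$ by 1 and return to Step 2.

Assume that one bound $\kappa$ serves for all the scalings chosen. For both kinds of step, Lemma 3.1 gives $t^2\le100\nu/(1-\gamma)$. Lemma 3.2 with $\zeta=0$ and $\varepsilon=\gamma/4$ then shows that, on every instance,

$$\alpha_k\ge\alpha^*:=\frac{\gamma(1-\gamma)}{400\sqrt\kappa\,r}.$$

Let $S_k$ and $B_k$ be the sums of the lengths of the forward and of the backward steps before iteration $k$. A forward step multiplies $\nu$ by a factor in $[e^{-\alpha_k},e^{-\alpha_k/4}]$, and a backward step by a factor in $[e^{\alpha_k/2},2]$. Together with Bernoulli's inequality $1-\alpha\eta_p\le(1-\alpha\eta_p/N)^N$, this gives

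$$S_k+B_k\ge k\alpha^*,\qquad\nu_k\ge\nu_0e^{B_k/2-S_k},\qquad\phi_d^k\le e^{-S_k/(N\sqrt r)},\qquad\phi_p^k\le(\phi_d^k)^N.\tag{3.4}$$

It remains to show that backward steps occur only when $\nu$ is already small. We need one estimate for each objective.

For the primal objective, note that a point of level $(\phi_p,\phi_d)$ has $(x-\phi_pu,1)\in\mathcal L_P$. By (2.2) there are $x'\in\mathcal K$ and $\tau\ge0$ with

$$Ax'=\tau b,\qquad\xi:=\|x'-x\|+|\tau-1|\lesssim\phi_p^{1/q}(1+\|x\|)^{1-1/q}.\tag{3.5}$$

If $V_P$ is finite, then $\langle c,x'\rangle\ge\tau V_P$. This also holds for $\tau=0$, when $x'$ is a recession direction of $\mathcal F$. Hence

$$V_P-\langle c,x\rangle\lesssim\xi.\tag{3.6}$$

For the dual objective, let $V(\delta):=\inf_{x\in\mathcal F}\langle c+\delta v,x\rangle$. This function decreases to $V_P$ as $\delta\downarrow0$. By weak duality, every point of level $(\phi_p,\phi_d)$ satisfies

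$$\langle b,y\rangle\le V(\phi_d).\tag{3.7}$$

**Lemma 3.3** *If $V_P$ is finite, there is $q'\in[1,2^r]$ with $V(\delta)-V_P\lesssim\delta^{1/q'}$ for $0<\delta\le1$. If $V_P$ is attained, one can take $q'=1$.*

**Proof :** The second statement follows by evaluating at an optimal solution. In general, let $F$ be the smallest face of $\mathcal K$ containing $\mathcal F$. It is a symmetric cone of rank at most $r$ in its span, and its relative interior contains some $\bar x\in\mathcal F$. Let $\Pi$ be the orthogonal projection onto that span.

Conic duality over $F$ gives $y$ with $\langle b,y\rangle=V(\delta)$ and $s:=\Pi(c+\delta v-A^*y)\in F$. Then

$$\langle\bar x,s\rangle=\langle c+\delta v,\bar x\rangle-V(\delta).$$

The right side is bounded above, so $s$ is bounded. The pair $(s,1)$ is within $\delta\|v\|$ of the subspace of all pairs $(\Pi(\tau c-A^*y'),\tau)$. By Theorem 2.2, it is within $\mathcal O(\delta^{2^{-r}})$ of such a pair $(s',\tau)$ lying in $F\times\mathbb R_+$.

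For every $x\in\mathcal F$ we have $0\le\langle x,s'\rangle=\tau\langle c,x\rangle-\langle b,y'\rangle$. Hence $\langle b,y'\rangle\le\tau V_P$, and so $\langle\bar x,s'\rangle\ge\tau(\langle c,\bar x\rangle-V_P)$. Comparing with the display gives $V(\delta)-V_P\lesssim\delta^{2^{-r}}$. □

The following proposition takes the place of an optimal pair.

**Proposition 3.4** *Let $V_P$ be finite, and put $E:=\phi_d^{1/q'}+\phi_p\phi_d^{1-q}$. There is a constant $C_0$ such that every point of level $(\phi_p,\phi_d)$ with $\phi_d>0$ satisfies*

$$T\le2\nu+C_0E,\qquad|\langle c,x\rangle-V_P|\le\nu+C_0E,\qquad|\langle b,y\rangle-V_P|\le\nu+C_0E.$$

**Proof :** The right side of (3.5) equals $(\phi_p\phi_d^{1-q})^{1/q}\,(\phi_d(1+\|x\|))^{1-1/q}$. So (3.6), Young's inequality and (2.1) give a constant $C$ with

$$X_1:=\langle c,x\rangle-V_P+\tfrac12\phi_d\langle v,x\rangle\ge-CE.$$

By (3.7) and Lemma 3.3, we may also assume $X_2:=V_P-\langle b,y\rangle\ge-CE$. Finally,

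$$X_3:=\tfrac12\phi_d\langle v,x\rangle+\phi_p\langle u,s\rangle\ge T/2\ge0.$$

Since $\phi_p\le E$, identity (3.2) says that $X_1+X_2+X_3=\nu+\mathcal O(E)$. Each $X_i$ therefore lies between $-\mathcal O(E)$ and $\nu+\mathcal O(E)$. The three estimates follow, using $X_1-X_3\le\langle c,x\rangle-V_P\le X_1$ for the second. □

We can now state the main theorem of this section.

**Theorem 3.5** *Run* **W-IIPM** *with $N\ge q$ and with scalings of condition number at most $\kappa$.*

1. *If $V_P$ is finite, there is a constant $C$, depending only on the problem, the starting point, $q$ and $q'$, such that for every $\epsilon\in(0,1)$ the quantities*
$$\phi_p^k,\quad\phi_d^k,\quad\nu_k,\quad T_k,\quad|\langle c,x_k\rangle-V_P|,\quad|\langle b,y_k\rangle-V_P|,\quad\frac{\operatorname{dist}(x_k,\mathcal F)}{1+\|x_k\|}$$
*are at most $\epsilon$ for all*
$$k\ge\frac{4800}{\gamma(1-\gamma)}\,\sqrt\kappa\;r^{3/2}Nq'\,\ln\frac C\epsilon.$$
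2. *If $(P)$ is infeasible or unbounded, then $\nu_k+T_k\to\infty$.*

**Proof :** For part 1, let $\omega=1/(4Nq'\sqrt r)$. By (3.4) and $N\ge q$, we have $E_k\le2e^{-\omega S_k}$. We claim that

$$\nu_k\le C_1e^{-\omega S_k},\qquad C_1:=\max(\nu_0,2C_0).$$

A forward step preserves this inequality because $\omega\le\frac14$. Before a backward step, Proposition 3.4 gives $4\nu_k<T_k\le2\nu_k+C_0E_k$. Thus $\nu_{k+1}\le2\nu_k<C_0E_k$, while $S_{k+1}=S_k$. This proves the claim.

Now (3.4) yields $B_k\le2S_k+2\ln(C_1/\nu_0)$, and so

$$3S_k\ge k\alpha^*-2\ln(C_1/\nu_0).$$

By Proposition 3.4, the first six quantities are $\lesssim e^{-\omega\alpha^*k/3}$.

For the last quantity, (3.5) gives $\xi\lesssim\phi_d(1+\|x\|)\lesssim\phi_d+T$. If $\xi\le\frac12$, then $x'/\tau\in\mathcal F$ is within $2\xi(1+\|x\|)$ of $x$. If $\xi>\frac12$, any fixed point of $\mathcal F$ is within $\mathcal O(\xi(1+\|x\|))$ of $x$. So the last quantity obeys the same bound. Substituting the values of $\omega$ and $\alpha^*$ proves part 1.

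For part 2, suppose that $\nu_k+T_k$ is bounded along a subsequence, and work along it. By (3.4), $S_k\to\infty$, so $\phi_d\to0$. Also $1+\|x\|=\mathcal O(1/\phi_d)$, and (3.5) gives $\xi=\mathcal O(\phi_d^{1/q})\to0$. Hence $\tau\to1$ and $(P)$ is feasible.

Suppose then that $V_P=-\infty$. By (3.7), the semialgebraic function $V$ is finite on $(0,1]$, and it tends to $-\infty$ at $0$. By Lemma 2.3, $V(2\delta)/V(\delta)$ has a limit smaller than 1. On the other hand, (3.2) and (3.7) give

$$\tau V(2\phi_d)\le\langle c+2\phi_dv,x'\rangle\le\langle c,x\rangle+\mathcal O(1)\le V(\phi_d)+\mathcal O(1).$$

Dividing by $V(\phi_d)<0$ shows that the limit is at least 1, a contradiction. □

The choice $N=2^r$ is always admissible. Infeasibility and unboundedness are told apart by a second run with $c=0$. Under the assumptions of [13] we can take $N=q=q'=1$, and the size of an optimal solution affects only $C$.

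The next example shows that the imbalance between $\phi_p$ and $\phi_d$ cannot be reduced substantially.

**Example** Minimize $-w_1$ subject to $1-w_1\ge0$, $w_{d+1}=0$ and

$$\begin{pmatrix}w_0&w_j\\w_j&w_{j+1}\end{pmatrix}\succeq0,\qquad j=1,\dots,d.$$

Regard this as a problem $(P)$ whose variable consists of the $d$ blocks and the scalar $1-w_1$. Then $V_P=0$, and $d$ facial reduction steps suffice.

For small $\phi_p$, choose $w_0$ with $w_0^{1-2^d}=\phi_p\lambda_{\min}(u)$, and put $w_j=w_0^{1-2^{j-1}}$ for $1\le j\le d$. The resulting $x^\circ$ satisfies $Ax^\circ=b$ and $x^\circ+\phi_pu\in\mathcal K$. By weak duality, every point of level $(\phi_p,\phi_d)$ has

$$\langle c,x\rangle\le\nu+\langle c+\phi_dv,\ x^\circ+\phi_pu\rangle=\nu-1+\mathcal O\big(\phi_p+\phi_d\,\phi_p^{-1/(2^d-1)}\big).$$

So along any sequence with $\phi_p,\phi_d,\nu\to0$ and $\langle c,x\rangle\to V_P$, we must have $\phi_p=\mathcal O(\phi_d^{2^d-1})$.

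## 4 Equal and Unequal Step Lengths

### 4.1 The growth exponent

In this section $(P)$ and $(D)$ are *asymptotically feasible*: both residuals can be made arbitrarily small with $x,s\in\mathcal K$. Since $u,v\in\operatorname{int}\mathcal K$, there are then interior points of level $(\phi,\phi)$ for each $\phi\in(0,1]$. By conic duality there are also *complementary* points of that level, meaning points with $\nu=0$. We abbreviate the level $(\phi,\phi)$ to $\phi$.

For a point of level $\phi$, let

$$g:=\langle v,x\rangle+\langle u,s\rangle-\phi\langle u,v\rangle.$$

By (2.1), $1+|g|\asymp1+\|x\|+\|s\|$. For points of levels $\phi$ and $\phi'$, the vectors $x-x'-(\phi-\phi')u$ and $s-s'-(\phi-\phi')v$ are orthogonal. Expanding their inner product gives

$$\langle s-s',x-x'\rangle=(\phi-\phi')(g-g').\tag{4.1}$$

Let $\Gamma(\phi)$ be the minimum of $g$ over complementary points of level $\phi$. Taking the second point in (4.1) to be a minimizer, we find that every point of level $\phi$ satisfies

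$$(\phi-\phi')\,(g-\Gamma(\phi'))\le\nu\qquad\text{for all }\phi'\in(0,1].\tag{4.2}$$

An *$\epsilon$-solution* is a triple in $\mathcal K\times\mathcal K\times Y$ whose two residual norms and complementarity are at most $\epsilon$. Let $R(\epsilon)$ be the least value of $1+\|x\|+\|s\|$ over $\epsilon$-solutions.

**Lemma 4.1** *There is a rational $a\ge0$, the growth exponent, with $R(\epsilon)\asymp\epsilon^{-a}$ for small $\epsilon$. It has the following properties.*

1. *$a=0$ if and only if a complementary optimal pair exists. If $a>0$, there is $\phi^*\in(0,\frac12]$ with $\Gamma(\phi)\asymp\phi^{-a}$ and $-\Gamma'(\phi)\asymp\phi^{-a-1}$ on $(0,2\phi^*]$.*
2. *Every point of level $\phi>0$ satisfies $T\lesssim\nu+\phi^{1-a}$.*
3. *Suppose $(P)$ and $(D)$ are feasible. Then $a\le1$. If $V_P=V_D$, then $a<1$. If $V_P>V_D$ and both singularity degrees are at most one, then $a=1$.*

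**Proof :** The function $\Gamma$ is semialgebraic, and it is nonincreasing by (4.2). If it is bounded, a limit of minimizers is a complementary point of level $0$. Conversely, such a point bounds $\Gamma$ by (4.2). In this case put $a=0$. Otherwise take $a$ from Lemma 2.3. This gives part 1.

Complementary points of level $\phi$ are $\mathcal O(\phi)$-solutions, so $R(\epsilon)\lesssim\epsilon^{-a}$. For the reverse inequality, let $(x',s',y')$ attain $R(\epsilon)$, and let $\phi$ be a large fixed multiple of $\epsilon$. There are $u'\succeq\phi u/2$ and $v'\succeq\phi v/2$, of norm $\mathcal O(\epsilon)$, such that $(x'+u',s'+v',y')$ has level $\phi$. For a complementary point $(x,s,y)$ of that level, (4.1) gives

$$\tfrac\phi2(\langle v,x\rangle+\langle u,s\rangle)\le\langle x,s'+v'\rangle+\langle s,x'+u'\rangle=\langle s'+v',x'+u'\rangle\lesssim\epsilon R(\epsilon).$$

Together with $R\ge1$, this yields $R(\epsilon)\gtrsim\epsilon^{-a}$.

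For part 2, (4.2) with $\phi'=\phi/2$ gives $T=\phi g+\phi^2\langle u,v\rangle\le2\nu+\phi\Gamma(\phi/2)+\phi^2\langle u,v\rangle$.

For part 3, apply (4.2) to feasible pairs, which have level $0$. This gives $\limsup_{\phi\downarrow0}\phi\Gamma(\phi)\le V_P-V_D$, and the first two assertions follow.

Finally, suppose that $a<1$ and that both singularity degrees are at most one. The minimizers defining $\Gamma(\phi)$ satisfy $\phi(1+\|x\|+\|s\|)\to0$. By (3.5) and (3.6) with $q=2$, we have $\langle c,x\rangle\ge V_P-o(1)$. Likewise, $(s,1)$ is within $o(1)$ of some $(s',\tau)=(\tau c-A^*y',\tau)\in\mathcal K\times\mathbb R_+$. Here $\langle b,y'\rangle\le\tau V_D$; for $\tau=0$ this follows from primal feasibility. For a fixed $\bar x\in\mathcal F$,

$$\langle b,y\rangle=\langle\bar x,c+\phi v-s\rangle=\langle\bar x,\tau c-s'\rangle+o(1)=\langle b,y'\rangle+o(1)\le V_D+o(1).$$

Since $\nu=0$, identity (3.2) now forces $V_P\le V_D$. □

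**Example** Over $3\times3$ positive semidefinite matrices, minimize $x_{33}$ subject to $x_{22}=0$ and $2x_{12}+x_{33}=1$. This classical problem has $V_P=1$, $V_D=0$ and singularity degree one on both sides. Hence $a=1$.

### 4.2 The size of the Newton direction

Write $\psi:=\phi^{1-a}$. The next lemma is the source of all our lower bounds. It says that a segment along which the level drops appreciably has large complementarity at its midpoint, however small the complementarity is at its ends.

**Lemma 4.2** *Let $a>0$. Points $(x,s,y)$ of level $\phi\in(0,\phi^*]$ and $(x',s',y')$ of level $(1-\theta)\phi$, with $0\le\theta\le1$, satisfy*

$$\theta^2\psi\lesssim\langle s+s',x+x'\rangle.$$

**Proof :** Let $\phi_1=(1-\theta/3)\phi$ and $\phi_2=(1-2\theta/3)\phi$. By (4.2) and (4.1),

$$\theta\phi\,(g-\Gamma(\phi_1))\le3\nu,\qquad\theta\phi\,(\Gamma(\phi_2)-g')\le3\nu',\qquad\theta\phi\,(g'-g)=\langle s,x'\rangle+\langle s',x\rangle-\nu-\nu'.$$

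Adding the three relations gives $\theta\phi\,(\Gamma(\phi_2)-\Gamma(\phi_1))\le2\langle s+s',x+x'\rangle$. By Lemma 4.1, $\Gamma(\phi_2)-\Gamma(\phi_1)\gtrsim\theta\phi^{-a}$. □

Proposition 3.7 of [13] states that $t^2\lesssim\mu$ under the assumptions made there. When $a>0$, it is replaced by a two-sided estimate.

**Proposition 4.3** *Let $a>0$. Consider a point of level $\phi>0$ with $(x,s)\in\mathcal N$ and $\mu\ge\mu_0\phi/2$. For every $p\in\mathcal C(x,s)$ and $\sigma\in(0,2]$, the standard direction satisfies*

$$\mu+t^2\asymp\mu+\psi.$$

**Proof :** If $\phi>\phi^*$, then $\psi\lesssim\mu$, and Lemmas 3.1 and 4.1 give $t^2\lesssim\mu$. So assume $\phi\le\phi^*$.

Define $\theta$ by $1/\theta=2+t/\sqrt{(1-\gamma)\mu}$, and let $(x',s',y')$ be the result of a step of length $\theta$. By Lemma 3.1, $0\preceq x'\preceq2x$ and $0\preceq s'\preceq2s$. This point has level $(1-\theta)\phi$, with $\nu'\le4\nu$ and $\langle s+s',x+x'\rangle\le9\nu$. Lemma 4.2 gives $\psi\lesssim\mu/\theta^2\lesssim\mu+t^2$.

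For the other inequality, let $\omega=\frac14\sqrt{\mu/(\mu+\psi)}$. By (4.2),

$$g'\le\Gamma((1-\theta-\omega)\phi)+\frac{\nu'}{\omega\phi},\qquad g\ge\Gamma((1+\omega)\phi)-\frac{\nu}{\omega\phi}.$$

Both arguments of $\Gamma$ lie in $[\phi/4,2\phi]$. Hence $\phi(g'-g)\lesssim(\theta+\omega)\psi+\mu/\omega$. By (4.1),

$$-\langle\triangle s,\triangle x\rangle=\frac{\phi(g'-g)}\theta\lesssim\psi+\frac{\sqrt{\mu(\mu+\psi)}}\theta\lesssim(\mu+\psi)+t\sqrt{\mu+\psi}.$$

Part 1 of Lemma 3.1 now gives $t^2\lesssim(\mu+\psi)+t\sqrt{\mu+\psi}$, and so $t^2\lesssim\mu+\psi$. □

Our constructions steer the complementarity along a prescribed sequence of targets, by the following rule.

**Lemma 4.4** *For every $C_1$ there is $\alpha_0\in(0,\frac12]$ with the following property. Let $(x,s)\in\mathcal N$, and let the target $M$ satisfy $\nu/M\in[\frac12,2]$. Take $\sigma=\frac12$ if $\nu\ge M$ and $\sigma=2$ otherwise, and suppose that the NT solution of (3.3) has $t^2\le C_1\mu$. Take a dual step $\alpha\le\alpha_0$ and a primal step $\alpha$ or $\alpha+\alpha^2$. Then the new pair lies in $\mathcal N$, and $\nu_+/M_+\in[\frac12,2]$ for every $M_+\in[(1-\alpha/4)M,M]$.*

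**Proof :** For the NT scaling, $\|\tilde s\|=\sqrt\nu$ and $G$ is the identity, so $\|\tilde s\bullet\triangle\tilde x\|\le\sqrt{rC_1}\,\mu$. For small $\alpha$, Lemma 3.2 applies with $\zeta\in\{0,\alpha\}$ and $\varepsilon=\gamma/4$. The ratio $\nu/M$ is multiplied by a factor in $[1-\frac34\alpha,1]$ if $\nu\ge M$, and by a factor in $[1,(1+\frac54\alpha)/(1-\frac14\alpha)]$ otherwise. These intervals lie in $[\frac12,1]$ and $[1,2]$ respectively. □

### 4.3 Rates of convergence

An *equal-step sequence* is a sequence of interior points, beginning at the starting point, in which each step has a common length $\alpha_k\in[0,1]$ in all variables and follows a solution of (3.3) with $\eta_p=\eta_d$. The weight, the scaling $p\in\operatorname{int}\mathcal K$ and the parameter $\sigma_k$ may change at each step, provided that $\{\sigma_k\}$ is bounded. No neighborhood is imposed, and the scalings need not be commutative. Its points have levels $1=\phi_0\ge\phi_1\ge\cdots$. In statements about rates, the constants may depend on the sequence.

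**Theorem 4.5** *Let $(P)$ and $(D)$ be asymptotically feasible, with growth exponent $a$.*

1. *There is an equal-step sequence along which $\phi_k$ and $\nu_k$ converge linearly to zero if and only if $a<1$. If $a\ge1$, every equal-step sequence with $\phi_k\to0$ has $\sum_k\sqrt{\nu_k}=\infty$.*
2. *If $a>0$, every equal-step sequence with $\nu_k\lesssim\phi_k$ has $\phi_k\gtrsim k^{-2/a}$, and there is one with $\nu_k\asymp\phi_k\asymp k^{-2/a}$.*

**Proof :** We begin with the lower bounds. Let $a>0$; we may assume that $\phi_k\to0$. Each $\phi_k$ is positive, because an interior point of level $0$ would imply $a=0$. Write $\phi_{k+1}=(1-\theta_k)\phi_k$. The trace of the last equation in (3.3) gives

$$\langle s_k,x_{k+1}\rangle+\langle s_{k+1},x_k\rangle=(2+\alpha_k(\sigma_k-1))\nu_k\lesssim\nu_k.$$

So for large $k$, Lemma 4.2 yields

$$\theta_k^2\,\phi_k^{1-a}\lesssim\nu_k+\nu_{k+1}.$$

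If $a\ge1$, then $\theta_k\lesssim\sqrt{\nu_k}+\sqrt{\nu_{k+1}}$. Since $\phi_k\to0$ forces $\sum\theta_k=\infty$, we get $\sum\sqrt{\nu_k}=\infty$. If instead $\nu_k\lesssim\phi_k$, then $\theta_k\lesssim\phi_k^{a/2}$. The sequence $\phi_k^{-a/2}$ then has bounded increments, which gives $\phi_k\gtrsim k^{-2/a}$.

Now let $a<1$. Apply the rule of Lemma 4.4 with the standard direction, a constant common step $\alpha\le1-a$, and targets $M_k=\nu_0(1-\alpha^2)^k$. Then $\phi_k^{1-a}=(1-\alpha)^{(1-a)k}\le(1-\alpha^2)^k$. As long as $\nu_k/M_k\in[\frac12,2]$, Lemma 4.1 gives $T_k\lesssim\nu_k$. Lemma 3.1 then gives $t^2\le C_1\mu_k$, with $C_1$ independent of $\alpha$ and $k$. For $\alpha\le\alpha_0$, induction shows that $\nu_k\le2M_k$ for all $k$. This completes part 1.

For the sequence in part 2, use the same rule with the weight $\eta_k=\phi_k^{a/2}/4$ and targets $M_k=\nu_0\phi_k$. The solution of (3.3) is affine in the weight, and has $t=\|h\|$ at weight zero. So Proposition 4.3 gives

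$$t\lesssim\eta_k\sqrt{\mu_k+\psi_k}+\sqrt{\mu_k}\lesssim\sqrt{\mu_k}$$

as long as $\nu_k/M_k\in[\frac12,2]$. Lemma 4.4 again applies inductively for a small constant $\alpha$. Then $\phi_{k+1}=\phi_k(1-\alpha\phi_k^{a/2}/4)$, so $\phi_k^{-a/2}$ increases by at least $a\alpha/8$ at each step. □

We turn to Algorithm IIPM of [13] with a common step. It has fixed parameters $0<\sigma<\beta<1$ and uses the standard direction with $p\in\mathcal C(x_k,s_k)$. Its step $\alpha_k\le1$ is the largest for which all $\alpha\in[0,\alpha_k]$ keep the pair in the neighborhood and satisfy

$$(1-\alpha)\phi_k\mu_0\le\mu(\alpha)\le(1-(1-\beta)\alpha)\mu_k.$$

In particular, $\mu_k\ge\mu_0\phi_k$. When $a>0$ the step is always less than 1, since a full step would produce an interior or a complementary point of level $0$.

**Theorem 4.6** *Let $(P)$ and $(D)$ be asymptotically feasible with $a>0$. Run this algorithm with scalings of bounded condition number.*

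1. *We have $\phi_k\lesssim k^{-1/a}$. If $a\le1$, then also $\mu_k\lesssim k^{-1/a}$.*
2. *If $a>\sigma$, then either $\mu_k$ converges linearly to zero or $\mu_k\gtrsim\phi_k\gtrsim k^{-1/(a-\sigma)}$.*
3. *If $a\ge1$, the second alternative holds, and $\limsup_kk^{1/a}\mu_k>0$.*

*In particular, if $a=1$, reaching $\nu_k\le\epsilon\nu_0$ takes between $\Omega(\epsilon^{-(1-\sigma)})$ and $\mathcal O(\epsilon^{-1})$ iterations, and the upper bound has the right order along a sequence $\epsilon\to0$.*

**Proof :** Let $\rho_k=\mu_k/\psi_k$. Lemma 3.2, with $\zeta=0$ and $\varepsilon=\min(\gamma\sigma/2,\beta-\sigma)$, and Proposition 4.3 give

$$\alpha_k\gtrsim\min(1,\rho_k).\tag{4.3}$$

Since $\mu_k\ge\mu_0\phi_k$, we get $\alpha_k\gtrsim\phi_k^a$. So $\phi_k^{-a}$ increases by at least a positive constant at each step. If $a\le1$, then $\psi_k\lesssim\mu_k^{1-a}$, so $\alpha_k\gtrsim\mu_k^a$, and the same argument applies to $\mu_k^{-a}$. This proves part 1.

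Now let $a>\sigma$. If $\inf_k\rho_k>0$, then (4.3) gives linear convergence. This is impossible for $a\ge1$, because then $\rho_k\le\mu_k$. So assume $\inf_k\rho_k=0$.

We have $\mu_{k+1}=(1-(1-\sigma)\alpha_k)\mu_k+\alpha_k^2\langle\triangle s,\triangle x\rangle/r$ and $2\langle\triangle s,\triangle x\rangle=\|h\|^2-t^2$. By Proposition 4.3, there are $c_1>0$ and $\rho^*\in(0,c_1/4]$ such that $\rho_k\le\rho^*$ implies

$$\mu_{k+1}\le\big(1-(1-\sigma)\alpha_k-\alpha_k^2\big)\mu_k-c_1\alpha_k^2\psi_k.$$

Since $\mu_{k+1}>0$, this forces $\alpha_k\le\frac12$. By Taylor's theorem, the expression in parentheses is then at most $(1-\alpha_k)^{1-\sigma}$. Dividing by $\psi_{k+1}=(1-\alpha_k)^{1-a}\psi_k$, we obtain

$$\rho_{k+1}\le(1-\alpha_k)^{a-\sigma}\rho_k-c_2\alpha_k^2$$

for a constant $c_2>0$. Thus, once $\rho_{k_0}\le\rho^*$, this inequality holds for all $k\ge k_0$. Consequently, for $j\ge k_0$,

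$$\rho_j\lesssim\phi_j^{a-\sigma}\qquad\text{and}\qquad\sum_{i\ge j}\alpha_i^2\lesssim\rho_j.$$

By Cauchy-Schwarz,

$$\ln(\phi_j/\phi_k)\le2\sum_{i=j}^{k-1}\alpha_i\lesssim\sqrt{(k-j)\rho_j}\qquad(k>j\ge k_0).\tag{4.4}$$

For large $k$, let $j$ be the last index with $\phi_j\ge2\phi_k$. Then $j\ge k_0$ and $\phi_j\le4\phi_k$, so (4.4) gives $1\lesssim k\phi_k^{a-\sigma}$. This proves part 2 and the first assertion of part 3.

Finally, if $k\rho_k\to0$, then (4.4) gives $\ln(\phi_k/\phi_{2k})\to0$. Hence $\ln(1/\phi_{2^m})=o(m)$, which contradicts part 1. So $\limsup_kk\rho_k>0$. For $a\ge1$ we have $\rho_k\lesssim\mu_k^a$, and part 3 follows. □

A small difference between the two step lengths removes the obstruction, with no change in the Newton equations.

**Theorem 4.7** *Suppose that $V_P$ is finite and $(P)$ has singularity degree at most one. Use the standard NT direction with primal step $\alpha+\alpha^2$ and dual step $\alpha$. Take $\sigma_k=\frac12$ if $\nu_k\ge\nu_0(1-\alpha^2)^k$ and $\sigma_k=2$ otherwise. For every sufficiently small $\alpha>0$, depending on the problem and the starting point, the iterates stay in $\mathcal N$ and*

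$$\phi_p^k+\phi_d^k+\nu_k+|\langle c,x_k\rangle-V_P|\lesssim(1-\alpha^2)^k.$$

**Proof :** Take $q=2$, and let $\alpha\le1/q'$. Since $\phi_p^k=(1-\alpha-\alpha^2)^k$ and $\phi_d^k=(1-\alpha)^k$, both $\phi_p^k/\phi_d^k$ and $(\phi_d^k)^{1/q'}$ are at most $(1-\alpha^2)^k$. Thus $E_k\le2(1-\alpha^2)^k$.

Put $M_k=\nu_0(1-\alpha^2)^k$. As long as $\nu_k/M_k\in[\frac12,2]$, Proposition 3.4 gives $T_k\lesssim\nu_k$. Lemma 3.1 then gives $t^2\le C_1\mu_k$, with $C_1$ independent of $\alpha$ and $k$. For $\alpha\le\alpha_0$, Lemma 4.4 shows by induction that all iterates lie in $\mathcal N$ and satisfy $\nu_k\le2M_k$. Proposition 3.4 bounds the error in the objective. □

By Lemma 4.1, Theorems 4.5, 4.6 and 4.7 all apply, with $a=1$, to every feasible pair with a positive gap and singularity degree one on both sides.

## 5 Conclusion

An infeasible-IPM can compute the optimal value of any symmetric cone program of finite value at a linear rate, provided that the primal infeasibility is reduced sufficiently faster than the dual one. When the two are reduced together, the growth of the smallest $\epsilon$-solution determines which rates are possible. For feasible problems with a duality gap and singularity degree one on both sides, this gives an exponential separation between equal and unequal step lengths.

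The results have limits. The bound of Theorem 3.5 is exponential in the singularity degree, and the example in Section 3 shows that correspondingly small residuals are unavoidable. Its constant $C$ is not known to the algorithm, so the theorem gives a rate but no stopping test for the error in the objective. The lower bounds concern Newton steps and do not cover higher-order correctors. For the algorithm of [13] with a common step, we have not decided when linear convergence occurs in the range $0<a<1$, or whether $\mu_k\gtrsim1/k$ holds for all $k$ when $a=1$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140-178, 2018.

[2] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry. *Springer*, 1998.

[3] J. M. Borwein, H. Wolkowicz, Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83:495-530, 1981.

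[4] E. de Klerk, C. Roos, T. Terlaky, Infeasible-start semidefinite programming algorithms via self-dual embeddings. *Fields Institute Communications*, 18:215-236, 1998.

[5] J. Faraut, A. Korányi, Analysis on Symmetric Cones. *Oxford University Press*, 1994.

[6] G. Gu, M. Zangiabadi, C. Roos, Full Nesterov-Todd step infeasible interior-point method for symmetric optimization. *European Journal of Operational Research*, 214:473-484, 2011.

[7] H. Liu, X. Yang, C. Liu, A new wide neighborhood primal-dual infeasible-interior-point method for symmetric cone programming. *Journal of Optimization Theory and Applications*, 158:796-815, 2013.

[8] B. F. Lourenço, Amenable cones: error bounds without constraint qualifications. *Mathematical Programming*, 186:1-48, 2021.

[9] B. F. Lourenço, M. Muramatsu, T. Tsuchiya, Solving SDP completely with an interior point oracle. *Optimization Methods and Software*, 36:425-471, 2021.

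[10] S. Mizuno, M. J. Todd, Y. Ye, A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming. *Mathematics of Operations Research*, 20:135-162, 1995.

[11] F. Permenter, H. A. Friberg, E. D. Andersen, Solving conic optimization problems via self-dual embedding and facial reduction: a unified approach. *SIAM Journal on Optimization*, 27:1257-1282, 2017.

[12] F. A. Potra, R. Sheng, A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming. *SIAM Journal on Optimization*, 8:1007-1028, 1998.

[13] B. K. Rangarajan, Polynomial convergence of infeasible-interior-point methods over symmetric cones. *SIAM Journal on Optimization*, 16:1211-1229, 2006. Statement numbers refer to the preprint of February 18, 2004.

[14] S. H. Schmieta, F. Alizadeh, Extension of primal-dual interior point algorithms to symmetric cones. *Mathematical Programming*, 96:409-438, 2003.

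[15] S. Sremac, H. J. Woerdeman, H. Wolkowicz, Error bounds and singularity degree in semidefinite programming. *SIAM Journal on Optimization*, 31:812-836, 2021.

[16] J. F. Sturm, Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10:1228-1248, 2000.

[17] T. Tsuchiya, B. F. Lourenço, M. Muramatsu, T. Okuno, A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. *Mathematical Programming*, 200:531-568, 2023. arXiv:1912.09696.

[18] T. Tsuchiya, B. F. Lourenço, M. Muramatsu, T. Okuno, Closing duality gaps of SDPs completely through perturbation when singularity degree is one. *Optimization Methods and Software*, 2024.

[19] Y. Zhang, On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming. *SIAM Journal on Optimization*, 8:365-386, 1998.
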